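\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Herm}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\R}{{\mathscr R}}
\newcommand{\N}{{\mathscr N}}
\newcommand{\T}{{\cal T}}
\newcommand{\K}{{\cal K}}
\newcommand{\I}{{\cal I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE General solutions of simultaneous linear matrix inequalities $B_iXB_i^*\succcurlyeq A_i$: one formula for three inequalities and a linear lower bound for four}
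\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small
Tian expressed all Hermitian solutions of a linear matrix inequality $BXB^*\succcurlyeq A$ by a polynomial in arbitrary parameter matrices, whose shape does not depend on the order $n$ of $X$. We determine how many simultaneous inequalities admit such a formula. For $k\leqslant3$ inequalities, we construct one noncommutative polynomial that gives exactly the common solutions of every consistent system of every order. For $k\geqslant4$ and $n\geqslant3$, we exhibit a nonempty open set of systems $X\succcurlyeq A_1,\ldots,X\succcurlyeq A_k$ for which every general solution formed by sums, products, transposes, conjugate transposes and ordinary inverses has at least $2(n-1)/3$ occurrences of parameter matrices. This holds however the constant matrices in the formula are computed from the data. The linear order is attained: every nondegenerate system has a polynomial general solution with $O(k^2n)$ occurrences, when parameter matrices larger than $X$ are allowed.

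\medskip
\noindent{\em Key Words}: LMI; L\"owner partial ordering; general solution; formula length; generalized inverse; noncommutative polynomial; systems of subspaces; Hankel matrix

\medskip
\noindent{\em Mathematics Subject Classifications}: 15A09; 15A39; 15A45; 15B57; 68Q17; 90C22}

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ and $\Herm n$ are the spaces of complex $m\times n$ matrices and of Hermitian matrices of order $n$;
\item[] $A^T$, $A^*$, $r(A)$, $\R(A)$, $\N(A)$ and $\|A\|$ are the transpose, conjugate transpose, rank, range, null space and Frobenius norm of $A$, and $\re A=(A+A^*)/2$;
\item[] $A^\dag$ is the Moore--Penrose inverse, $E_A=I-AA^\dag$ and $F_A=I-A^\dag A$;
\item[] $\succcurlyeq$ and $\succ$ refer to the L\"owner partial ordering;
\item[] $H|_\K$ is the restriction of the form $(v,w)\mapsto v^*Hw$ to a subspace $\K$.
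\end{enumerate}

A general solution of a matrix equation or inequality is an expression that runs through all the solutions, and nothing else, as its parameter matrices vary. For a consistent linear matrix inequality (LMI) $BXB^*\succcurlyeq A$, Tian \cite[Theorem 2.2]{T1} obtained the general Hermitian solution
\begin{equation}\label{tian}
X=\widehat X+UU^*+F_BV+V^*F_B,\qquad
\widehat X=B^\dag\big[A-AE_B(E_BAE_B)^\dag E_BA\big](B^\dag)^*,
\end{equation}
with $U,V\in\C^{n\times n}$ arbitrary. His formulas for extremal ranks and inertias come from substituting (\ref{tian}) into the objective function. He also asked for the common solutions of two LMIs \cite[Problem 1.2]{T1}, and proposed the study of systems
\begin{equation}\label{sys}
B_iXB_i^*\succcurlyeq A_i,\quad i=1,\ldots,k,\qquad A_i\in\Herm{m_i},\ \ B_i\in\C^{m_i\times n}.
\end{equation}
We write $\T$ for the set of all $X\in\Herm n$ that satisfy (\ref{sys}). To ask how far (\ref{tian}) extends to $\T$, we must say what a formula is.

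\begin{definition}\label{def}{\rm
A {\em formula} is an expression built from constant matrices and complex parameter matrices, of any compatible sizes, by addition, matrix multiplication, transposition, conjugate transposition and inversion. Its {\em length} is the number of occurrences of parameter matrices when it is written out in full. The constants may depend on the $A_i$ and $B_i$ in any way.

A formula $\Phi$ is a {\em general solution} of (\ref{sys}) if $\Phi({\cal O})=\T$ for some open set ${\cal O}$ of parameter values on which $\Phi$ is defined. It is a {\em polynomial general solution} if it has no inversions and ${\cal O}$ is the whole parameter space.}
\end{definition}

Thus (\ref{tian}) is a polynomial general solution of length $4$ for every $n$. Block matrices are formed by addition and multiplication by constants, so their length is the sum of the lengths of their blocks. As in (\ref{tian}), Moore--Penrose inverses may be applied to the data but not to the parameters. Section 2 shows that the question becomes trivial without this restriction.

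\begin{problem}\label{p1}{\rm
For which $k$ do all consistent systems (\ref{sys}) have general solutions of length bounded independently of $n$?}
\end{problem}

\begin{problem}\label{p2}{\rm
For the other values of $k$, how fast must the length grow with $n$?}
\end{problem}

The answer to Problem \ref{p1} is $k\leqslant3$ (Theorem \ref{three} and Corollary \ref{examples}). For Problem \ref{p2}, we prove the lower bound $2(n-1)/3$ on an open set of systems with $B_i=I_n$, and the upper bound $O(k^2n)$ for all nondegenerate systems (Theorem \ref{upper}). The closest earlier work known to us is the following.
\begin{enumerate}
\item[(i)] General solutions of single inequalities such as $AXA^*\succcurlyeq B$, $AXB\succcurlyeq C$ and $AX+(AX)^*\succcurlyeq B$ are given in \cite{T1,T2,TR}.
\item[(ii)] Stott \cite{St} parametrized the minimal upper bounds of two matrices, using square roots of matrices that depend on the parameter. After a positive semi-definite term is added, this describes $\T$ for $k=2$ and $B_1=B_2=I_n$.
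\item[(iii)] Humeniuk, Jarry-Bolduc, Pascua and Williams \cite{HJPW} gave an algorithm that finds one minimal upper bound of $k$ matrices in at most $n$ steps.
\item[(iv)] Fernando, Gamboa and Ueno \cite{FGU} represented convex polyhedra with full-dimensional recession cone as polynomial images of Euclidean spaces. This is a counterpart of the present question for scalar inequalities.
\end{enumerate}
We know of no earlier general solution for three LMIs, and of no earlier lower bound on the length of a general solution of (\ref{sys}).

Three known results will be needed. The first restates (\ref{tian}).

\begin{lemma}[\cite{T1}]\label{reduce}
Assume that each inequality in {\rm(\ref{sys})} is consistent. Let $P_i=B_i^\dag B_i$, and let $C_i$ be the matrix $\widehat X$ of {\rm(\ref{tian})} for the pair $A_i,B_i$. Then $C_i=P_iC_iP_i$, and the $i$th inequality is equivalent to
$$D_i(X):=P_iXP_i-C_i\succcurlyeq0.$$
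\end{lemma}

In particular $tI_n\in\T$ for large $t$, so the existence of a common solution \cite[Conjecture 3.5]{T1} causes no difficulty. The difficulty is to describe all of them. For $X\in\T$, we call
$$\K_i(X)=\R(P_i)\cap\N(D_i(X)),\qquad i=1,\ldots,k,$$
the {\em contact subspaces} of $X$.

The second result is the classification of triples of subspaces. Each triple is a direct sum of triples in one-dimensional spaces and triples of distinct lines in a plane. Collecting equal summands gives the following form.

\begin{lemma}[\cite{GP}; see also {\cite[Chapter 6]{E}}]\label{triple}
For any subspaces $\K_1,\K_2,\K_3$ of $\C^n$, there are subspaces ${\cal V}_S$ for $S\subseteq\{1,2,3\}$, and ${\cal W},{\cal W}_1,{\cal W}_2,{\cal W}_3$, such that
$$\C^n={\cal W}\oplus\bigoplus_S{\cal V}_S,\qquad {\cal W}={\cal W}_i\oplus{\cal W}_j\ \ (i\neq j),\qquad \K_i={\cal W}_i\oplus\bigoplus_{S\ni i}{\cal V}_S.$$
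\end{lemma}

\begin{lemma}[\cite{Sa}]\label{sard}
The critical values of a $C^\infty$ map between finite-dimensional manifolds form a set of measure zero.
\end{lemma}

Section 2 reduces the construction of a general solution to an estimate on the contact subspaces. Section 3 proves that estimate for three LMIs. Section 4 contains the lower bound, and Section 5 the matching upper bound. Reversing the signs of $X$ and the $A_i$ gives the same results for systems $B_iXB_i^*\preccurlyeq A_i$.

\section{A scheme for solving the LMIs $B_iXB_i^*\succcurlyeq(\succ)\,A_i$}

We start from an arbitrary Hermitian matrix and a proposed certificate that it solves (\ref{sys}). We then add positive semi-definite terms that vanish if the certificate is correct, and that move the matrix into $\T$ otherwise. These terms are of second order in the errors of the certificate, so the first-order errors have to be removed by a Newton-type correction $\Gamma$.

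Assume that (\ref{sys}) is consistent. For variable matrices $U,\widetilde Y_i,Z_i,\widetilde Q_i\in\C^{n\times n}$, put
\begin{equation}\label{vars}
\begin{gathered}
\Xi=U+U^*,\qquad Y_i=\widetilde Y_iP_i,\qquad Q_i=P_i\widetilde Q_iP_i,\\
R_i=D_i(\Xi)-Y_i^*Y_i,\qquad G_i=P_i-Q_i-Z_iY_i.
\end{gathered}
\end{equation}
To each $X\in\T$ we attach the values
\begin{equation}\label{exact}
U=\tfrac12X,\quad \widetilde Y_i=D_i(X)^{1/2},\quad Z_i=\widetilde Y_i^\dag,\quad
\widetilde Q_i=\text{the orthogonal projector onto }\K_i(X).
\end{equation}
At these values $\Xi=X$, $Y_i=\widetilde Y_i$, $Q_i=\widetilde Q_i$ and $R_i=G_i=0$.

\begin{theorem}\label{scheme}
Let $\Gamma,\Sigma_1,\ldots,\Sigma_k$ be $\Herm n$-valued functions of the above variables and possibly of further variables. Assume the following.
\begin{enumerate}
\item[{\rm(a)}] $\Sigma_i\succcurlyeq0$ and $Q_i^*(\Gamma-R_i)Q_i\preccurlyeq\Sigma_i$ for all $i$ and all values of the variables.
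\item[{\rm(b)}] For each $X\in\T$, the values {\rm(\ref{exact})} can be completed so that $\Gamma=\Sigma_1=\cdots=\Sigma_k=0$.
\end{enumerate}
Put $W_i=\frac12(R_i-P_i\Gamma P_i)(P_i+Q_i)$. Then $\T$ is exactly the set of values of
\begin{equation}\label{Phi}
\Phi=\Xi-\Gamma+\sum_{i=1}^k(\Pi_i+\Sigma_i),\qquad \Pi_i=W_i^*(I_n+Z_iZ_i^*)W_i+G_i^*G_i.
\end{equation}
\end{theorem}

\pf At the values in (b) we have $W_i=G_i=0$ and $\Phi=X$. So every solution is a value of $\Phi$.

Now take arbitrary values, fix $i$, and omit this index. The Hermitian matrix $\widetilde R=R-P\Gamma P$ satisfies $\widetilde R=P\widetilde RP$, whence
$$\widetilde R-Q^*\widetilde RQ=(P-Q)^*W+W^*(P-Q).$$
Substituting $P-Q=ZY+G$ and completing squares gives
\begin{equation}\label{squares}
Y^*Y+\widetilde R+\Pi=Q^*(R-\Gamma)Q+(Y+Z^*W)^*(Y+Z^*W)+(G+W)^*(G+W).
\end{equation}
We have $D(\Xi-\Gamma)=Y^*Y+\widetilde R$ and $\Pi=P\Pi P$, and every term of the sum in (\ref{Phi}) is positive semi-definite. Hence
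$$D(\Phi)\succcurlyeq Y^*Y+\widetilde R+\Pi+P\Sigma P\succcurlyeq P\big[Q^*(R-\Gamma)Q+\Sigma\big]P\succcurlyeq0.$$
By Lemma \ref{reduce}, $\Phi\in\T$. \epf

Strict inequalities have no contact subspaces and need no correction.

\begin{corollary}\label{strict}
Assume that each of the LMIs $B_iXB_i^*\succ A_i$, $i=1,\ldots,k$, is consistent, and set $\widetilde Q_i=0$ in {\rm(\ref{vars})}. Then their common Hermitian solutions are exactly the values of
\begin{equation}\label{strictf}
\Phi=\Xi+\sum_{i=1}^k\Big[\tfrac12R_i(I_n+Z_iZ_i^*)R_i+2G_i^*G_i\Big],
\end{equation}
a formula of length $14k+2$.
\end{corollary}

\pf If an LMI can hold strictly, then it holds strictly exactly on the interior of its solution set. Applying this to both forms of the inequality in Lemma \ref{reduce}, we see that $B_iXB_i^*\succ A_i$ if and only if $D_i(X)$ is positive definite on $\R(P_i)$. A common strict solution $X$ therefore has $\K_i(X)=0$, and is the value of (\ref{strictf}) at (\ref{exact}).

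Conversely, with $\Gamma=0$ we have $\Phi=\Xi+2\sum_i\Pi_i$. By (\ref{squares}),
$$D_i(\Phi)\succcurlyeq(Y_i+Z_i^*W_i)^*(Y_i+Z_i^*W_i)+\Pi_i.$$
If the right-hand side annihilates $v\in\R(P_i)$, then $W_iv=G_iv=Y_iv=0$, and so $v=G_iv+Z_iY_iv=0$. \epf

If Moore--Penrose inverses could be applied to the parameters, then $\Xi+\sum_i(R_i^2+R_iR_i^\dag)$ would describe $\T$ for every $k$, because $R_i+R_i^2+R_iR_i^\dag\succcurlyeq0$. This discontinuous expression simply tests whether $R_i=0$. That is why Definition \ref{def} excludes it.

\section{The general Hermitian solution of three LMIs}

Let $k=3$. A system of two LMIs is included by taking $A_3=0$ and $B_3=0$. Besides $P_i$ and $C_i$, we need constants that record where the contact subspaces can meet. For $S\subseteq\{1,2,3\}$ with $|S|\geqslant2$, let $\Omega_S$ and $N_S$ be the orthogonal projectors onto
\begin{align*}
{\cal Z}_S&=\Big\{(w_i)_{i\in S}\ \Big|\ w_i\in\R(P_i),\ \sum_{i\in S}w_i=0\Big\},\\
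{\cal N}_S&=\Big\{v\in\bigcap_{i\in S}\R(P_i)\ \Big|\ \sum_{i\in S}v^*C_iw_i=0\text{ for all }(w_i)\in{\cal Z}_S\Big\},
\end{align*}
respectively. They are given by Moore--Penrose inverses: $\Omega_S=F_M$ and $N_S=F_{M'}$, where
$$M=\begin{bmatrix}[\,I_n,\ldots,I_n\,]\\ {\rm diag}(F_{B_i})_{i\in S}\end{bmatrix},\qquad
M'=\begin{bmatrix}{\rm col}(F_{B_i})_{i\in S}\\ \Omega_S\,{\rm col}(C_i)_{i\in S}\end{bmatrix},$$
and ${\rm col}$ denotes a block column. Let $\Omega^{ij}$ be the nine $n\times n$ blocks of $\Omega_{\{1,2,3\}}$.

\begin{theorem}\label{three}
There is one noncommutative polynomial $\Phi$ with rational coefficients, in $19$ constants, $23$ parameters and their conjugate transposes, with the following property. For every $n$ and every consistent system
$$B_1XB_1^*\succcurlyeq A_1,\qquad B_2XB_2^*\succcurlyeq A_2,\qquad B_3XB_3^*\succcurlyeq A_3,$$
the Hermitian solutions are exactly the matrices
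$$X=\Phi(P_i,\,C_i,\,N_S,\,\Omega^{ij};\ U_1,\ldots,U_{23}),\qquad U_1,\ldots,U_{23}\in\C^{n\times n}.$$
In particular, the length and the degree of $\Phi$ are absolute constants.
\end{theorem}

\pf We construct $\Gamma$ and $\Sigma_i$ for Theorem \ref{scheme}.

{\em Step 1: two properties of $N_S$.} Let $X\in\T$. If $v\in\K_i(X)$ and $w\in\R(P_i)$, then $v^*C_iw=v^*Xw$. Summing over $i\in S$ shows that
\begin{equation}\label{meet}
\bigcap_{i\in S}\K_i(X)\subseteq{\cal N}_S.
\end{equation}
Next, suppose that the columns of ${\rm col}(M_i)_{i\in S}$ lie in ${\cal Z}_S$. Then $\sum_iN_SP_i\Xi P_iM_i=N_S\Xi\sum_iM_i=0$ and $\sum_iN_SC_iM_i=0$. Hence, for all values of the variables in (\ref{vars}),
\begin{equation}\label{second}
\sum_{i\in S}N_SR_iM_i=-\sum_{i\in S}(Y_iN_S)^*(Y_iM_i).
\end{equation}

{\em Step 2: the parameters and an ideal.} To the ten variables in (\ref{vars}) we add seven variables $L_S$, for $\emptyset\neq S\subseteq\{1,2,3\}$, and six variables $T_{ij}$, for $i\neq j$. Given $X\in\T$, decompose its contact subspaces as in Lemma \ref{triple}. Complete (\ref{exact}) by taking for $L_S$ the projector onto ${\cal V}_S$ along the other summands of $\C^n$, and for $T_{ij}$ the projector onto ${\cal W}_i$ along ${\cal W}_j\oplus\bigoplus_S{\cal V}_S$. We call all values obtained in this way {\em exact}.

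Let ${\cal A}$ be the algebra of noncommutative polynomials over ${\mathbb Q}$ in the $19+23$ symbols and their conjugate transposes. Two polynomials are identified if they agree for all consistent systems of all orders and all parameter values. Let $\I$ consist of the elements that vanish at all exact values for all such systems. It is a two-sided ideal, it is closed under $*$, and it contains the $R_i$. Let $\I^2$ be the set of finite sums of products of two elements of $\I$, and write $\equiv$ for congruence modulo $\I^2$. The identity $aRb-a'Rb'=(a-a')(Rb)+(a'R)(b-b')$ gives the rule
\begin{equation}\label{rule}
aRb\equiv a'Rb'\quad\text{if }R\in\I,\text{ and }a=a',\ b=b'\text{ at all exact values}.
\end{equation}

It suffices to find $\Gamma=\Gamma^*\in\I$ such that
\begin{equation}\label{goal}
Q_l^*(\Gamma-R_l)Q_l\equiv0,\qquad l=1,2,3.
\end{equation}
Indeed, the Hermitian element in (\ref{goal}) then equals $\re\sum_\nu f_\nu^*g_\nu$ for fixed $f_\nu,g_\nu\in\I$. The polynomials $\Sigma_l=\sum_\nu(f_\nu^*f_\nu+g_\nu^*g_\nu)$ satisfy (a) and (b) of Theorem \ref{scheme}, and (\ref{Phi}) is the required polynomial.

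{\em Step 3: the correction.} With indices taken modulo $3$, put
$$\Gamma_{\{i\}}=R_iT_{i,i+1},\qquad \Gamma_{\{i,j\}}=R_iT_{ij}+R_jT_{ji},\qquad \Gamma_{\{1,2,3\}}=\Gamma_{\{1,2\}},$$
and define
\begin{equation}\label{Gamma}
\Gamma=\sum_{S\cap S'\neq\emptyset}L_S^*R_{\min(S\cap S')}L_{S'}+\sum_{S\neq\emptyset}(L_S^*\Gamma_S+\Gamma_S^*L_S)+\frac12\sum_{(i,j,h)}T_{ij}^*R_iT_{ih}.
\end{equation}
The last sum runs over the six permutations of $(1,2,3)$. Clearly $\Gamma=\Gamma^*\in\I$.

Fix $l$ and put $T=T_{l,l+1}$. At exact values,
\begin{equation}\label{rel}
L_SL_{S'}=\delta_{SS'}L_S,\qquad L_ST_{ij}=T_{ij}L_S=0,\qquad T_{lj}T=T,\qquad T_{il}T=0,
\end{equation}
and $Q_l=(T+\sum_{S\ni l}L_S)Q_l$. By (\ref{rule}), the congruence (\ref{goal}) follows once $a^*(\Gamma-R_l)b\equiv0$ for all $a,b\in\{T\}\cup\{L_S\mid S\ni l\}$. Up to conjugate transposition there are three cases. In each we first simplify by (\ref{rule}) and (\ref{rel}).

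(i) {\em $a=b=T$.} Only the last sum in (\ref{Gamma}) contributes, and its terms with $j=l$ or $h=l$ drop out. The two terms with $i=l$ give $T^*\Gamma T\equiv T^*R_lT$.

(ii) {\em $a=L_S$ and $b=L_{S'}$, with $l\in S\cap S'$.} We obtain $a^*(\Gamma-R_l)b\equiv a^*(R_m-R_l)b$, where $m=\min(S\cap S')$. Suppose that $m\neq l$, and let $N=N_{\{l,m\}}$. At exact values the ranges of $a$ and $b$ lie in $\K_l(X)\cap\K_m(X)$, so $a=Na$ and $b=Nb$ by (\ref{meet}). Applying (\ref{second}) with $M_m=Nb$ and $M_l=-Nb$ gives
$$a^*(R_m-R_l)b\equiv a^*N(R_m-R_l)Nb=(Y_lNa)^*(Y_lNb)-(Y_mNa)^*(Y_mNb).$$
All four factors belong to $\I$, since $Y_i$ annihilates $\K_i(X)$ at exact values.

(iii) {\em $a=L_S$ with $l\in S$, and $b=T$.} We obtain $a^*\Gamma T\equiv a^*\Gamma_ST$. Moreover $\Gamma_ST\equiv R_lT$, unless $S=\{1,2,3\}$ and $l=3$. In this remaining case,
$$a^*(\Gamma-R_3)T\equiv\sum_{i=1}^3a^*R_iM_i,\qquad M_1=T_{12}T,\quad M_2=T_{21}T,\quad M_3=-T.$$
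Put $M_i'=\sum_j\Omega^{ij}M_j$. The columns of ${\rm col}(M_i')$ always lie in ${\cal Z}_S$. At exact values we have $\R(M_i)\subseteq{\cal W}_i\subseteq\K_i(X)$ and $M_1+M_2+M_3=0$, so that $M_i'=M_i$. Also $a=N_Sa$ there, by (\ref{meet}). Hence (\ref{rule}) and (\ref{second}) give
$$\sum_ia^*R_iM_i\equiv\sum_ia^*N_SR_iM_i'=-\sum_i(Y_iN_Sa)^*(Y_iM_i'),$$
and again all factors belong to $\I$. This proves (\ref{goal}). \epf

The proof is constructive: the $f_\nu$ and $g_\nu$ are read off from the successive uses of (\ref{rule}) and (\ref{second}). Lifting an identity modulo the square of an ideal is the usual algebraic form of Newton's method; see \cite{CQ} for its role in noncommutative algebra.

\section{Lower bounds for general solutions of four or more LMIs}

Let $n\geqslant3$, $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$. In terms of the standard basis of $\C^n$, define
\begin{equation}\label{path}
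\begin{aligned}
\K_1^0&=\spn\{e_a\mid a\text{ odd}\},&\K_3^0&=\spn\{e_a+e_{a+1}\mid a\text{ odd},\ a<n\},\\
\K_2^0&=\spn\{e_a\mid a\text{ even}\},\quad&\K_4^0&=\spn\{e_a+e_{a+1}\mid a\text{ even},\ a<n\}.
\end{aligned}
\end{equation}
This is one of the indecomposable quadruples of Gelfand and Ponomarev \cite{GP}. Its dimensions $(d_1,d_2,d_3,d_4)=(p,q,q,p-1)$ satisfy
\begin{equation}\label{dims}
\sum_i d_i=2n-1,\qquad \sum_i d_i^2=n^2-n+1.
\end{equation}
A {\em path quadruple} is a quadruple $(J\K_1^0,\ldots,J\K_4^0)$ with $J$ nonsingular. For $\mu=(\mu_0,\ldots,\mu_{n-2})\in{\mathbb R}^{n-1}$, let ${\sf H}(\mu)=(\mu_{j+l-2})$ be the associated $p\times q$ Hankel matrix.

\begin{lemma}\label{quad}
The following hold.
\begin{enumerate}
\item[{\rm(a)}] The path quadruples form a Zariski open set in the variety of quadruples of subspaces of dimensions $d_1,\ldots,d_4$.
\item[{\rm(b)}] With the odd coordinates listed first, the $H\in\Herm n$ such that $H|_{\K_i^0}=0$ for $i=1,\ldots,4$ are exactly the matrices
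\begin{equation}\label{hank}
H=\begin{bmatrix}0&{\rm i}\,{\sf H}(\mu)\\-{\rm i}\,{\sf H}(\mu)^T&0\end{bmatrix},\qquad\mu\in{\mathbb R}^{n-1}.
\end{equation}
\item[{\rm(c)}] For a path quadruple $(\K_i)$, the map $H\mapsto(H|_{\K_i})_{i=1}^4$ on $\Herm n$ has a kernel of dimension $n-1$, and is onto the space of quadruples of Hermitian forms on the $\K_i$.
\end{enumerate}
\end{lemma}

\pf Let a nonsingular $J$ preserve each $\K_i^0$, and put ${\cal E}_j=\spn\{e_j,\ldots,e_n\}$. We have
$${\cal E}_{j+1}=(\K_2^0\cap{\cal E}_j)+(\K_4^0\cap{\cal E}_j)\ \ (j\text{ odd}),\qquad
{\cal E}_{j+1}=(\K_1^0\cap{\cal E}_j)+(\K_3^0\cap{\cal E}_j)\ \ (j\text{ even}).$$
By induction $J$ preserves every ${\cal E}_j$, so it is lower triangular. Reversing the basis permutes the four subspaces, so $J$ is also upper triangular. A diagonal matrix preserving $\K_3^0$ and $\K_4^0$ is scalar. The orbit of (\ref{path}) under ${\rm GL}_n(\C)$ therefore has dimension $n^2-1$. By (\ref{dims}), this is the dimension $\sum_id_i(n-d_i)$ of the product of the four Grassmannians. An orbit of full dimension is Zariski open, which proves (a).

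The conditions for $i=1,2$ in (b) say that the diagonal blocks of $H$ vanish. Write the upper right block as ${\rm i}\,(t_{jl})$. The conditions for $i=3,4$ become
$$t_{jl}=\overline{t_{lj}}\quad(j,l\leqslant q),\qquad t_{j+1,l}=\overline{t_{l+1,j}}\quad(j,l\leqslant p-1).$$
They imply $t_{j+1,l}=t_{j,l+1}$ for $j<p$ and $l<q$, so $(t_{jl})$ is a Hankel matrix. They also imply that all $t_{jj}$ and $t_{j+1,j}$ are real, and every antidiagonal contains such an entry. Conversely, real Hankel matrices satisfy both conditions. This proves (b). Part (c) follows from (b) and (\ref{dims}) by congruence and a count of dimensions. \epf

Hankel matrices of rank one span the space of all Hankel matrices. The next lemma shows that a {\em bilinear} family of Hankel matrices of small rank cannot do so. The first part of its proof is classical apolarity for binary forms; see \cite[Chapter 1]{IK}.

\begin{lemma}\label{bilinear}
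Let $\beta$ be a bilinear map from a product of two finite-dimensional real vector spaces into ${\mathbb R}^{n-1}$, and let $s\geqslant0$ be an integer. If $r[{\sf H}(\beta(x,y))]\leqslant s$ for all $x$ and $y$, then the values of $\beta$ span a space of dimension at most $3s$.
\end{lemma}

\pf Put $d=n-2$. We may assume that $3s\leqslant d$, and then $s\leqslant q-1\leqslant d-s$. Let ${\cal F}_j$ be the space of real forms of degree $j$ in $\xi,\eta$. Regard $\mu\in{\mathbb R}^{d+1}$ as the functional $\xi^a\eta^{d-a}\mapsto\mu_a$ on ${\cal F}_d$, and put
$${\cal J}_j(\mu)=\{f\in{\cal F}_j\mid\mu(fg)=0\text{ for all }g\in{\cal F}_{d-j}\}.$$
Its codimension $\rho_j(\mu)$ in ${\cal F}_j$ is the rank of the $(d-j+1)\times(j+1)$ Hankel matrix of $\mu$. Hence $\rho_j=\rho_{d-j}$ and $\rho_{q-1}=r[{\sf H}(\mu)]$.

If $j<d$ and ${\cal J}_j\neq0$, then ${\cal J}_{j+1}\supseteq\xi{\cal J}_j+\eta{\cal J}_j$ has larger dimension than ${\cal J}_j$. Indeed, $\eta f\notin\xi{\cal J}_j$ if $f$ is a nonzero element of ${\cal J}_j$ in which the factor $\xi$ has the least multiplicity. So $\rho_{j+1}\leqslant\rho_j$ in this case. For a value $\mu$ of $\beta$ we have $\rho_{q-1}\leqslant s<q$, and thus ${\cal J}_{q-1}\neq0$. It follows that $\rho_s=\rho_{d-s}\leqslant\rho_{q-1}\leqslant s$, that is, ${\cal J}_s(\mu)\neq0$.

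Choose $(x_0,y_0)$ to maximize $\rho_s(\beta(x_0,y_0))$, and fix $0\neq f_0\in{\cal J}_s(\beta(x_0,y_0))$. For any $x$ and $y$, write
$$\mu(t)=\beta(x_0+tx,\,y_0+ty)=\mu^{(0)}+t\mu^{(1)}+t^2\mu^{(2)},\qquad\mu^{(2)}=\beta(x,y).$$
The rank $\rho_s(\mu(t))$ is constant near $t=0$. So there is a smooth curve $f(t)=f_0+tf_1+t^2f_2+O(t^3)$ with $f(t)\in{\cal J}_s(\mu(t))$. Comparing coefficients in $\mu(t)(f(t)g)=0$ gives, for all $g\in{\cal F}_{d-s}$,
$$\mu^{(0)}(f_0g)=0,\qquad\mu^{(1)}(f_0g)=-\mu^{(0)}(f_1g),\qquad\mu^{(2)}(f_0g)=-\mu^{(1)}(f_1g)-\mu^{(0)}(f_2g).$$
Taking $g$ divisible by $f_0$ shows that $\mu^{(1)}$ vanishes on the multiples of $f_0^2$. Taking $g$ divisible by $f_0^2$ then shows that $\beta(x,y)$ vanishes on $f_0^3{\cal F}_{d-3s}$. This subspace has codimension $3s$ in ${\cal F}_d$ and does not depend on $x$ or $y$. \epf

\begin{theorem}\label{lower}
Let $k\geqslant4$ and $n\geqslant3$. Assume that {\rm(\ref{sys})} has a solution $X_0$ such that $\K_1(X_0),\ldots,\K_4(X_0)$ form a path quadruple and $\K_i(X_0)=0$ for $i>4$. Then the following hold.
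\begin{enumerate}
\item[{\rm(a)}] Every general solution of {\rm(\ref{sys})} has length
$$\ell\geqslant\tfrac23(n-1).$$
More generally, if $\T=\bigcup_\nu\Phi_\nu({\cal O}_\nu)$ for countably many formulas $\Phi_\nu$ defined on open sets ${\cal O}_\nu$, then one of them has at least this length.
\item[{\rm(b)}] Suppose that subexpressions may also be multiplied by any of $\tau$ real $C^\infty$ functions of the parameters, such as real parts of traces or determinants. Occurrences inside these functions are not counted in the length. Then every general solution satisfies $\frac32\ell+\tau\geqslant\sqrt{n-1}$.
\end{enumerate}
\end{theorem}

\pf {\em Step 1: a manifold of solutions.} For $i\leqslant4$, split $\R(P_i)$ into $\K_i(X_0)$ and its orthogonal complement. Write the restriction of $D_i(X)$ to $\R(P_i)$ in the corresponding blocks $D^{11},D^{12},D^{21},D^{22}$. For $X$ near $X_0$ we have $D^{22}\succ0$, so the Schur complement
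$$\sigma_i(X)=D^{11}-D^{12}(D^{22})^{-1}D^{21}$$
is smooth. It vanishes at $X_0$, and its differential there is $H\mapsto H|_{\K_i(X_0)}$. By Lemma \ref{quad}(c), the map $\sigma=(\sigma_1,\ldots,\sigma_4)$ is a submersion at $X_0$, and its zeros near $X_0$ form a manifold ${\cal M}$ of dimension $n-1$.

After ${\cal M}$ is shrunk, every $X\in{\cal M}$ belongs to $\T$. For $i\leqslant4$, its contact subspace is the graph of $-(D^{22})^{-1}D^{21}$, which depends continuously on $X$. By Lemma \ref{quad}(a), we may assume that these four subspaces form a path quadruple for every $X\in{\cal M}$.

{\em Step 2: the differential of the formula.} Choose a linear map $\pi:\Herm n\to{\mathbb R}^{n-1}$ that is bijective on the tangent space of ${\cal M}$ at $X_0$. Then $\pi({\cal M})$ has interior points. By Lemma \ref{sard}, there is an $X\in{\cal M}$ such that $\pi(X)$ is a regular value of all the maps $\pi\circ\Phi_\nu$. Write $X=\Phi(u)$, where $\Phi$ is one of the $\Phi_\nu$ and $u\in{\cal O}_\nu$. The differential $d\Phi_u$ then has real rank at least $n-1$.

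For $v\in\K_i(X)$, the function $u'\mapsto v^*(\Phi(u')-C_i)v$ is nonnegative near $u$ and vanishes at $u$. Its differential at $u$ is therefore zero. (This restriction on smooth parametrizations is standard; compare \cite{LKB}.) By polarization, $d\Phi_u(h)|_{\K_i(X)}=0$ for all directions $h$. Write $\K_i(X)=J\K_i^0$ for $i\leqslant4$. By Lemma \ref{quad}(b), the matrix $J^*d\Phi_u(h)J$ has the form (\ref{hank}) with some $\mu=\mu(h)$. The real-linear map $h\mapsto\mu(h)$ is onto ${\mathbb R}^{n-1}$, because it has the same rank as $d\Phi_u$. Moreover,
\begin{equation}\label{twice}
r[d\Phi_u(h)]=2\,r[{\sf H}(\mu(h))].
\end{equation}

{\em Step 3: directions of rank one.} Let $x=(x_j)$ and $y=(y_j)$ be lists of complex vectors. Let $h(x,y)$ be the direction whose component in the $j$th parameter matrix is $x_jy_j^*$. These directions span the parameter space, so the values of the real-bilinear map $\beta(x,y)=\mu(h(x,y))$ span ${\mathbb R}^{n-1}$.

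The derivative of any formula in such a direction has rank at most the length of the formula. This follows by induction: both kinds of transposition preserve rank, and
$$(F+G)'=F'+G',\qquad(FG)'=F'G+FG',\qquad(F^{-1})'=-F^{-1}F'F^{-1}.$$
By (\ref{twice}), Lemma \ref{bilinear} applies with $s=\lfloor\ell/2\rfloor$, where $\ell$ is the length of $\Phi$. Hence $n-1\leqslant3\ell/2$, which proves (a).

{\em Step 4: scalar functions.} In the setting of (b), Steps 1 and 2 are unchanged. The rank bound of Step 3 holds for those $h(x,y)$ along which the $\tau$ functions have zero derivative. For fixed $x$, this restricts $y$ to a subspace of codimension at most $\tau$. Apply Lemma \ref{bilinear} to $(t,y)\mapsto t\beta(x,y)$, with $t$ real and $y$ in this subspace. It shows that the linear map $\beta(x,\cdot)$ has rank at most $m=3\lfloor\ell/2\rfloor+\tau$. The same holds for each $\beta(\cdot,y)$.

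We finish with a known argument on the maximal ranks of slices of a tensor; compare \cite{BCLSZ}. Choose $x_0$ so that $\beta(x_0,\cdot)$ has the largest rank $m'\leqslant m$, and choose $y^{(1)},\ldots,y^{(m')}$ with independent images. For $x$ near $x_0$, the vectors $\beta(x,y^{(j)})$ remain independent, so they span the range of $\beta(x,\cdot)$. Thus $\beta(x,y)$ lies in the sum of the ranges of the $m'$ maps $\beta(\cdot,y^{(j)})$. This holds for an open set of $x$, and hence for all $x$. Therefore $n-1\leqslant m^2$. \epf

The hypothesis of Theorem \ref{lower} does not depend on an exceptional choice of data.

\begin{corollary}\label{examples}
Let $n\geqslant3$. The conclusions of Theorem {\rm\ref{lower}} hold for the following systems.
\begin{enumerate}
\item[{\rm(a)}] The systems $X\succcurlyeq A_1,\ldots,X\succcurlyeq A_k$ with $k\geqslant4$, for all $(A_1,\ldots,A_k)$ in a neighborhood of $(Q_1^0,\ldots,Q_4^0,0,\ldots,0)$ in $(\Herm n)^k$. Here $Q_i^0$ is the orthogonal projector onto $\K_i^0$.
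\item[{\rm(b)}] The systems {\rm(\ref{sys})} with $k=4$ and $m_i=d_i$, for all $(B_1,\ldots,B_4)$ outside a proper algebraic subset and all Hermitian $A_1,\ldots,A_4$.
\end{enumerate}
In consequence, the consistent systems of $k$ LMIs have general solutions of length bounded independently of $n$ if and only if $k\leqslant3$.
\end{corollary}

\pf At the center of the neighborhood in (a), take $X_0=I_n$. The map $\sigma$ of Step 1 is smooth in $(X,A_1,\ldots,A_4)$ and is a submersion in $X$. For nearby data, the implicit function theorem gives a zero of $\sigma$ near $I_n$. By Lemma \ref{quad}(a), this zero satisfies the hypothesis of Theorem \ref{lower}.

In (b), the ranges $\R(B_i^*)$ form a path quadruple outside a proper algebraic subset, and the $B_i$ then have full row rank. Lemma \ref{quad}(c) gives an $X_0$ with $B_iX_0B_i^*=A_i$ for all $i$. Its contact subspaces are the $\R(B_i^*)$. The last assertion follows from (a) and Theorem \ref{three}. \epf

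Naming and reusing intermediate results does not restore a bounded description. A computation with $t$ additions and multiplications unfolds into a formula of length at most $2^t$. For the systems above, it must therefore have $t\geqslant\log_2(2(n-1)/3)$.

\section{General solutions of length $O(k^2n)$ for nondegenerate LMIs}

A consistent system (\ref{sys}) is {\em nondegenerate} if, for every $X\in\T$, the map $H\mapsto(H|_{\K_i(X)})_{i=1}^k$ on $\Herm n$ is onto the space of $k$-tuples of Hermitian forms on the contact subspaces. This is the usual transversality condition of semidefinite programming \cite{AHO,SF}.

If the $B_i$ have full row rank, the system is nondegenerate for almost all $(A_1,\ldots,A_k)$. We recall the argument. Consider the maps $(X,M_1,\ldots,M_k)\mapsto(B_iXB_i^*-M_i)_{i=1}^k$, where each $M_i$ runs over the positive semi-definite matrices of a fixed rank. By Lemma \ref{sard}, almost every tuple $(A_i)$ is a regular value of all these finitely many maps. The tangent space at $M_i$ consists of the Hermitian matrices whose form vanishes on $\N(M_i)$, and $B_i^*$ maps $\N(M_i)$ bijectively onto $\K_i(X)$. So regularity is exactly the required surjectivity.

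\begin{theorem}\label{upper}
There is an absolute constant $c$ such that every nondegenerate system {\rm(\ref{sys})} has a polynomial general solution of length at most $ck^2n$. Its parameters are one column vector with $(2k+1)n^2$ entries, $2k$ matrices of order $n$, and $2k$ matrices of order $n^2$.
\end{theorem}

\pf We apply Theorem \ref{scheme}, treating a right inverse of the restriction map as a further parameter. To keep the formula short, some parameters are stored twice, in different shapes.

{\em Step 1: short formulas.} Collect the entries of $U$, $\widetilde Y_i$ and $\widetilde Q_i$ in one column parameter $z$, and keep the $Z_i$ as matrix parameters. Call a matrix {\em affine} if it has $n$ columns, any number of rows, and entries affine in $z$ and $\bar z=(z^*)^T$. Such a matrix can be written as $M_0+\sum_{b=1}^n(M_bz+M_b'\bar z)e_b^T$, so it has length at most $2n$. The matrices $\Xi$, $D_i(\Xi)$, $Y_i$, $Q_i$ and $Q_i^*$ are affine. Hence $R_i$ and $G_i$ have length $O(n)$.

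Write a linear map $\Lambda$ on $\C^{n\times n}$ as $\Lambda(H)_{ab}=\sum_{c,d}\lambda_{abcd}H_{cd}$. Define $n^3\times n$ matrices $\Lambda^\flat$ and $H^\sharp$ by
$$\Lambda^\flat_{(a,c,d),b}=\lambda_{abcd},\qquad H^\sharp_{(a,c,d),b}=\delta_{ab}\overline{H_{cd}}.$$
Then
\begin{equation}\label{flat}
\Lambda(H)=(H^\sharp)^*\Lambda^\flat,\qquad(H^\sharp)^*H^\sharp=\|H\|^2I_n.
\end{equation}
For $j=1,\ldots,k$, introduce two variable linear maps $\Lambda_j$ and $\Lambda_j'$. Store $\Lambda_j$ as a parameter matrix $[\Lambda_j]$ with row index $(a,c)$ and column index $(b,d)$. Store $\Lambda_j'$ as a parameter matrix $[\Lambda_j']$ with row index $(c,d)$ and column index $(a,b)$. The following matrices have length $O(n)$.
\begin{enumerate}
\item[(i)] $\Lambda_j(R_j)$. We have $R_j=M^*N$ with the affine matrices $M={\rm col}(I_n,Y_j)$ and $N={\rm col}(D_j(\Xi),-Y_j)$. Put $\widehat N_{(e,b',d),b}=\delta_{bb'}N_{ed}$, and define $\widehat M$ in the same way. These matrices are affine, and $\Lambda_j(R_j)=\widehat M^*(I_{2n}\otimes[\Lambda_j])\widehat N$ has length at most $6n$.
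\item[(ii)] $\Lambda_j^\flat$. Up to the order of its rows, it is a block column of $n$ submatrices of $[\Lambda_j]$, one for each value of $d$.
\item[(iii)] $(M\Lambda_j')^\flat$, where $M$ is a square affine matrix and $M\Lambda_j'$ is the map $H\mapsto M\Lambda_j'(H)$. It equals $(I_n\otimes[\Lambda_j'])\check M$ with the affine matrix $\check M_{(a,a',b'),b}=M_{aa'}\delta_{bb'}$. The same bound holds with $\Lambda_j'-{\rm id}$ in place of $\Lambda_j'$.
\end{enumerate}

{\em Step 2: a short majorant of $\|R_j\|^2I_n$.} For $|t|<n$, let $S_t$ be the $n\times n$ matrix with ones in the positions $(a,b)$ with $a-b=t$ and zeros elsewhere. For nonzero vectors $v$ and $w$, the numbers $w^TS_tv$ are the coefficients of the nonzero Laurent polynomial $(\sum_aw_a\zeta^a)(\sum_bv_b\zeta^{-b})$. Thus $\sum_t\|MS_tv\|^2>0$ whenever $M\neq0$ and $v\neq0$. By compactness, there is a constant $\gamma_n>0$ such that
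$$\Theta(M):=\gamma_n\,[{\rm col}(MS_t)_t]^*\,[{\rm col}(MS_t)_t]\succcurlyeq\|M\|^2I_n\qquad\text{for all }M\in\C^{n\times n}.$$
If $M$ is affine, then so is ${\rm col}(MS_t)_t$. Hence $\Theta(M)$ has length $O(n)$ whenever $M$ is the sum of an affine matrix and a formula of length at most $2$.

Introduce parameters $Y_j'\in\C^{n\times n}$, and put $R_j'=D_j(\Xi)-(Y_j')^*Y_j'$ and $K_j=Y_j-Y_j'$. Expanding $Y_j^*Y_j$ gives
$$\|R_j\|\leqslant\|R_j'\|+(1+\|Y_j'\|^2)\|K_j\|+\|K_j\|^2.$$
Therefore
\begin{equation}\label{Delta}
\Delta_j:=3\Big[\Theta(R_j')+(I_n+\Theta(Y_j'))\,\Theta(K_j)\,(I_n+\Theta(Y_j'))+\Theta(K_j)^2\Big]\succcurlyeq\|R_j\|^2I_n.
\end{equation}
The formula $\Delta_j$ has length $O(n)$, and it vanishes when $Y_j'=Y_j$ and $R_j=0$.

{\em Step 3: the correction.} Put
$$\Gamma=\re\sum_{j=1}^k\Lambda_j(R_j),\qquad V_{ij}=\big(\Lambda_j^\flat-(\Lambda_j')^\flat\big)Q_i,\qquad
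V_{ij}'=\big(Q_i^*(\Lambda_j'-\delta_{ij}\,{\rm id})\big)^\flat Q_i.$$
By (\ref{flat}),
$$Q_i^*(\Gamma-R_i)Q_i=\re\sum_{j=1}^k\Big[(R_j^\sharp Q_i)^*V_{ij}+(R_j^\sharp)^*V_{ij}'\Big].$$
Since $\re(f^*g)\preccurlyeq f^*f+g^*g$, it follows from (\ref{flat}) and (\ref{Delta}) that Theorem \ref{scheme}(a) holds with
$$\Sigma_i=\sum_{j=1}^k\Big[Q_i^*\Delta_jQ_i+\Delta_j+V_{ij}^*V_{ij}+(V_{ij}')^*V_{ij}'\Big].$$

To check (b), let $X\in\T$, take the values (\ref{exact}), and set $Y_j'=Y_j$. By nondegeneracy and complexification, $H\mapsto(Q_iHQ_i)_i$ maps $\C^{n\times n}$ onto $\prod_iQ_i\C^{n\times n}Q_i$. A linear right inverse yields maps $\Lambda_j$ such that
$$Q_i\Lambda_j(H)Q_i=\delta_{ij}Q_iHQ_i\qquad\text{for all }H,\ i,\ j.$$
Take $\Lambda_j'=\Lambda_j$. Then $V_{ij}=0$. Also $(H^\sharp)^*V_{ij}'=0$ for all $H$, so $V_{ij}'=0$. Since $R_j=\Delta_j=0$, we obtain $\Gamma=\Sigma_i=0$.

Finally, each of $\Gamma$, $\Sigma_i$ and $\Pi_i$ has length $O(kn)$. So (\ref{Phi}) has length $O(k^2n)$. \epf

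\begin{corollary}
Let $k\geqslant4$ and $n\geqslant3$. The least length $\ell$ of a general solution satisfies
$$\tfrac23(n-1)\leqslant\ell\leqslant ck^2n$$
for almost every system in Corollary {\rm\ref{examples}(a)}, and, when $k=4$, for every system in Corollary {\rm\ref{examples}(b)}. In consequence, for each fixed $k\geqslant4$, the worst case of the least length over nondegenerate systems is of exact order $n$.
\end{corollary}

\pf Almost all systems in (a) are nondegenerate, as shown above. Those in (b) are nondegenerate by Lemma \ref{quad}(c), because $\K_i(X)\subseteq\R(B_i^*)$. Now apply Corollary \ref{examples} and Theorem \ref{upper}. \epf

Two questions remain. Theorem \ref{three} covers all degenerate systems of three LMIs, but we have given no upper bound for degenerate systems of four or more. Also, Theorem \ref{upper} uses parameter matrices of order $n^2$. We do not know whether length $O(n)$ is possible for all nondegenerate systems with fixed $k\geqslant4$ when the parameters must have the same order as $X$, as they do in (\ref{tian}) and in Theorem \ref{three}.

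\end{document}
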